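# GLOBALLY OPTIMAL TRAJECTORIES WITHOUT A WAVEFRONT: FIRST-ORDER PARALLEL ALGORITHMS FOR LIPSCHITZ COSTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of steering a unit speed vehicle to a terminal set so as to minimize $\int_0^T r(x(t))\,dt+q(x(T))$. On a grid with spacing $h$ and $n$ points, the linear-work algorithm of Tsitsiklis takes parallel time $O(n^{1/2}\log n)$ in two dimensions and $O(n^{1/3}\log n)$ in three. We reduce these times, assuming that $r$ is positive and Lipschitz and that the region is fixed, connected, and either of positive reach (for example, smoothly bounded) or planar and polygonal.

In two dimensions we compute the optimal cost from every point to within $O(h)$, the best order that the grid data allow, with $O(n)$ work in parallel time $O(\log^3 n)$. In three dimensions we obtain the same accuracy with $O(n)$ work in time $O(n^{1/9}\log n)$, or with $O(n^{\max\{1,4\omega/9\}+\epsilon})$ work in time $O(\log^3 n)$, where $\omega$ is the exponent of matrix multiplication. The algorithms use a new discretization. In contrast, we show that solving Tsitsiklis's planar equations exactly, by arithmetic operations and square roots, requires $\Omega(\sqrt n)$ parallel steps.

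## I. INTRODUCTION

A vehicle moves at unit speed in a region of $\Re^m$. It pays $r(x)$ per unit time while at $x$, and a final cost $q$ when it stops at a terminal point. We wish to compute the least total cost from every starting point, given the data on a grid with spacing $h$ and $n$ points.

Tsitsiklis [T] discretized this problem in such a way that, for $m=2,3$ and fixed problem data, it can be solved with $O(n)$ operations. This operation count cannot be improved, but the algorithm admits only limited parallelism, because it advances a wavefront by a distance of order $h$ at each stage. We show that there is no need to follow the wavefront. For Lipschitz $r$, and for the regions described in Assumption 2.1, the results compare as follows.

| | Work | Parallel time | Processors with linear speedup |
|---|---|---|---|
| $m=2$, [T] | $O(n)$ | $O(n^{1/2}\log n)$ | $O(n^{1/2}/\log n)$ |
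| $m=2$, Theorem 5.1 | $O(n)$ | $O(\log^3 n)$ | $O(n/\log^3 n)$ |
| $m=3$, [T] | $O(n)$ | $O(n^{1/3}\log n)$ | $O(n^{2/3}/\log n)$ |
| $m=3$, Theorem 5.1 | $O(n)$ | $O(n^{1/9}\log n)$ | $O(n^{8/9}/\log n)$ |

As in Section 5 of [T], the gain comes with a change of discretization. It costs nothing in order of accuracy. Our error is $O(h)$, which is optimal, whereas the classical estimate for monotone schemes with Lipschitz data is $O(\sqrt h)$ [CL].

### Related research

The Dijkstra-like method of [T], also developed by Sethian [S], is now known as fast marching. Later serial work includes a linear-time version with an inexact queue [YBS] and quasi-linear algorithms for non-causal schemes [MM]. Parallel marching and sweeping methods are given in [WDBBK, DGM, CV]. In these methods an update carries information across a bounded number of cells, so the parallel time is at least of order $1/h$.

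Polylogarithmic time is known for some related problems. One can tabulate optimal costs between pairs of states and combine the tables by doubling, as is done for grid graphs in [AALM] and for control problems in [SG]. Full tables require more than linear work. Shortest paths in planar graphs can be found in polylogarithmic time with a linear number of processors [KS]. However, a grid graph with a fixed set of directions has the digitization bias discussed in [T], and reducing this bias to $O(h)$ takes on the order of $h^{-1/2}$ directions. General $(1+\epsilon)$-approximate parallel shortest path algorithms such as [L] have an overhead polynomial in $1/\epsilon$, and here $\epsilon$ is of order $h$. We know of no earlier algorithm that combines linear work, $O(h)$ error for Lipschitz costs, and parallel time $o(1/h)$.

We borrow several ideas besides doubling. Coarse solutions are used to guide finer ones in [CT], and to restrict the search to a neighborhood of the optimal trajectories between two sets in [AGL]. We need the values at all points, and we restrict directions instead of positions. The sharing of short line integrals among longer ones comes from fast Radon transforms [B].

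### Summary of the paper

Section II states the problem and reduces it to one without boundaries. Section III shows that an $O(h)$ approximation of the optimal cost determines the direction of an optimal trajectory, away from its ends, to within $O(h^{1/3})$. Section IV introduces multiscale graphs and uses them for short arcs. Section V treats long arcs and obtains the linear-work algorithms. Section VI obtains polylogarithmic time in three dimensions, and Section VII proves the lower bound for the equations of [T]. Section VIII discusses limitations.

## II. PROBLEM FORMULATION AND A PERIODIC PROBLEM

Let $m\in\{2,3\}$. After scaling, the vehicle moves in a compact set $\Omega\subset[1/4,3/4]^m$. We are given a nonempty terminal set $\Gamma\subset\Omega$ and a bounded function $q:\Gamma\to\Re$. The cost of a Lipschitz curve $\gamma$ is $J(\gamma)=\int r(\gamma)\|\gamma'\|$. Let $V^*(x)$ be the infimum of $J(\gamma)+q(z)$ over all $z\in\Gamma$ and all curves $\gamma$ in $\Omega$ from $x$ to $z$.

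The exit problem of [T], for a smooth or polygonal open set $G$, is the case $\Omega=\overline G$, $\Gamma=\partial G$. A single destination corresponds to a one-point set $\Gamma$. The boundary of a hard obstacle is left out of $\Gamma$.

**Assumption 2.1:**

(a) The function $r:[0,1]^m\to[1,\infty)$ is Lipschitz.

(b) For some constant $L$, any two points of $\Omega$ are joined in $\Omega$ by a curve of length at most $L$.

(c) Either $\Omega$ has positive reach, or $m=2$ and $\Omega$ is a region bounded by finitely many disjoint simple polygons.

Positive reach means that every point sufficiently close to $\Omega$ has a unique nearest point in $\Omega$. Convex sets and regions with $C^2$ boundary have this property.

We take $1/h$ to be a power of 64, which affects $h$ only by a bounded factor. Let $X=h\mathbb Z^m$ and $n=h^{-m}$. We write $[x]$ for the result of rounding each coordinate of $x$ to the nearest multiple of $h$, with ties rounded up. Thus $\|[x]-x\|\le h$.

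The input consists of the values of $r$ and of $\operatorname{dist}(\cdot,\Omega)$ at the grid points of the unit cube, the set $B=\{[z]\mid z\in\Gamma\}$, and the values $f(x)=\inf\{q(z)\mid z\in\Gamma,\ [z]=x\}$ for $x\in B$. We seek an array $W$ such that
$$|W([x])-V^*(x)|=O(h),\qquad x\in\Omega. \tag{2.1}$$
Constants may depend on $\Omega$ and on bounds for $r$ and its Lipschitz constant, all of which are known to the algorithm. They do not depend on $h$, $\Gamma$ or $q$.

The order in (2.1) is the best possible. Let $\Omega=[1/4,3/4]^m$ and let $\Gamma$ be one of its corners. The costs $r\equiv2$ and $r=2-\operatorname{dist}(\cdot,X)$ give the same input, but their optimal values at an adjacent corner differ by at least $h/8$.

We use a shared memory machine with concurrent reads and exclusive writes. Real arithmetic, comparisons, rounding and square roots take unit time. *Work* is the total number of operations, and *depth* is the number of parallel steps. Each parallel step below ranges over a box of indices whose size is known in advance. Hence $p$ processors need time $O(\text{work}/p+\text{depth})$.

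It is convenient to remove the boundary. In the *periodic problem*, $r:\Re^m\to[1,R]$ is $\mathbb Z^m$-periodic and $\Lambda$-Lipschitz, with $\Lambda\ge1$. The nonempty set $B\subset X$ and the function $f:B\to\Re$ are also periodic. Let $d(x,z)$ be the least cost of a curve from $x$ to $z$, and let
$$u(x)=\min_{z\in B}\{d(x,z)+f(z)\}.$$
The task is to approximate $u$ on $X$ to within $O(h)$. All arrays are periodic, and are stored and counted modulo $\mathbb Z^m$.

**Lemma 2.1:** Under Assumption 2.1, an array satisfying (2.1) can be obtained by solving $O(1)$ periodic problems, with $R$ and $\Lambda$ independent of $h$. The additional work is $O(n)$ and the additional depth is $O(\log n)$.

The proof, by exact penalization, is in the Appendix. Sections III–VI deal with the periodic problem. The letter $C$ denotes constants that depend only on $m$, $R$ and $\Lambda$, and we put
$$\rho=h^{1/3}.$$

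## III. THE SHAPE OF OPTIMAL TRAJECTORIES

The function $u$ is $R$-Lipschitz and satisfies $u(x)\le d(x,z)+u(z)$. By compactness, every point has an optimal trajectory $\gamma:[0,T]\to\Re^m$, which we parametrize by arc length. Every terminal point has a translate within distance $\sqrt m$ of $\gamma(0)$, so $T\le R\sqrt m$. The cost of any arc of $\gamma$ equals the decrease of $u$ along it.

The regularity in part (a) of the next lemma is known [LY]. We include the short argument.

**Lemma 3.1:** Let $\gamma:[a,b]\to\Re^m$ be a unit speed curve of least cost between its endpoints, and let $P=r(\gamma)\gamma'$.

(a) Both $P$ and $\gamma'$ are $\Lambda$-Lipschitz.

(b) For every Lipschitz function $\phi:[a,b]\to\Re^m$,
$$J(\gamma+\phi)\le J(\gamma)+\langle P(b),\phi(b)\rangle-\langle P(a),\phi(a)\rangle+C\int_a^b\big(\|\phi\|+\|\phi'\|^2\big).$$

**Proof:** Let $\eta=\min\{\Lambda\|\phi\|,R\}$. Since $\|\gamma'+\phi'\|\le1+\langle\gamma',\phi'\rangle+\|\phi'\|^2/2$, we have
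$$r(\gamma+\phi)\|\gamma'+\phi'\|\le r(\gamma)+\langle P,\phi'\rangle+\tfrac R2\|\phi'\|^2+\eta+\eta\|\phi'\|. \tag{3.1}$$
Apply this to $\epsilon\phi$, where $\phi$ vanishes at $a$ and $b$, and let $\epsilon\downarrow0$. Optimality gives $-\int\langle P,\phi'\rangle\le\Lambda\int\|\phi\|$. The distributional derivative of $P$ is therefore bounded by $\Lambda$. Since $\|P\|\ge1$, the vector $\gamma'$ is the projection of $P$ on the unit ball, and (a) follows.

For (b), integrate (3.1), integrate $\langle P,\phi'\rangle$ by parts, and use $\eta\|\phi'\|\le R\Lambda\|\phi\|+\|\phi'\|^2$. **Q.E.D.**

A *frame* is one of the $2m$ ways of writing $x=(t,y)$, where $t=\pm x_i$ and $y\in\Re^{m-1}$ lists the other coordinates. An arc of an optimal trajectory is *regular* in a frame if its length is at most 1 and $t$ increases along it at a rate of at least $1/2$. A regular arc is the graph of a function $y(t)$, $t\in[a,b]$, with $\|y'\|\le\sqrt3$ and $\|y''\|\le C$ almost everywhere.

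We write $J(Y)$ for the cost of the graph of a function $Y$. For a regular arc and any Lipschitz $Y=y+\phi$, Lemma 3.1(b) yields
$$J(Y)\le J(y)+C\Big(\|\phi(a)\|+\|\phi(b)\|+\int_a^b\big(\|\phi\|+\|\phi'\|^2\big)\,dt\Big). \tag{3.2}$$

Suppose now that we have an array $U$ with
$$|U(x)-u(x)|\le Ah,\qquad x\in X. \tag{3.3}$$
It will come from a coarser grid. For a power of two $\sigma\in[\rho,1]$, let $\Delta(x)$ be the vector with components $(U(x)-U(x+\sigma^2e_j))/\sigma^2$, where $e_j$ is the $j$th unit vector. In a given frame, write $\Delta=(\Delta_t,\Delta_y)$ and define the *predicted slope*
$$D^\sigma(x)=\frac{\Delta_y(x)}{\max\{\Delta_t(x),1/2\}}.$$

**Lemma 3.2:** Let $\gamma:[0,T]\to\Re^m$ be optimal, and let $\gamma(s)=(t,y(t))$ lie on a regular arc, with $\sigma\le s\le T-\sigma$. If $x\in X$ and $\|x-\gamma(s)\|\le C_0\sigma^2$, then
$$\|D^\sigma(x)-y'(t)\|\le C_1(1+A)\sigma,$$
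where $C_1$ depends only on $C_0$, $m$, $R$ and $\Lambda$.

**Proof:** Let $z=\gamma(s)$ and $v\in\Re^m$. Perturb $\gamma$ on $[s,s+\sigma]$ by the linear function that goes from $v$ to 0. Lemma 3.1(b) gives
$$u(z+v)\le u(z)-\langle P(s),v\rangle+C\big(\sigma\|v\|+\|v\|^2/\sigma\big).$$
Next, perturb $\gamma$ on $[s-\sigma,s]$ by the linear function that goes from 0 to $v$. This bounds $u(\gamma(s-\sigma))$ in terms of $u(z+v)$. Subtracting the cost of the unperturbed arc, we get
$$u(z)\le u(z+v)+\langle P(s),v\rangle+C\big(\sigma\|v\|+\|v\|^2/\sigma\big).$$
Use both inequalities with $z+v=x$ and with $z+v=x+\sigma^2e_j$. Since $h\le\sigma^3$, we obtain $\|\Delta(x)-P(s)\|=O((1+A)\sigma)$. Finally, $y'(t)=P_y/P_t$ with $P_t\ge1/2$ and $\|P\|\le R$. Hence $\|D^\sigma(x)-y'(t)\|\le(2+4R)\|\Delta(x)-P(s)\|$. **Q.E.D.**

## IV. MULTISCALE SWEEPS

We maintain an array $W\ge u$ on $X$, whose entries can only decrease. A procedure *covers* an arc from $z$ to $z'$ if it always ends with
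$$W([z])\le W_{\rm old}([z'])+J(\text{arc})+Ch,$$
where $W_{\rm old}$ is the array with which it started. Our plan is to cut each optimal trajectory into a bounded number of arcs and to cover them one after the other.

A *tower*, in a given frame, is a graph with levels $k=0,\ldots,\kappa$. Level $k$ has a step $\ell_k=2^k\ell_0$ and a lateral spacing $\delta_k$. These are powers of two in $[h,1]$, with $\delta_0=h$ and $\delta_{k+1}/\delta_k\in\{1,2\}$. The nodes of level $k$ are the points of $\ell_k\mathbb Z\times\delta_k\mathbb Z^{m-1}$. An edge $(x,z)$ of level $k$ joins two such nodes, increases $t$ by $\ell_k$, and has a weight $w_k(x,z)\ge d(x,z)$. Missing edges have infinite weight.

To *relax* level $k$ is to perform, at all of its nodes simultaneously,
$$W(x):=\min\Big\{W(x),\ \min_z\{w_k(x,z)+W(z)\}\Big\}.$$
This preserves $W\ge u$. It takes work proportional to the number of nodes and edges, and depth $O(\log n)$. A *sweep of range $H$* relaxes the levels in the order $0,1,\ldots,\kappa,\ldots,1,0$. At each visit the level is relaxed five times, except that level $\kappa$ is relaxed $\lceil H/\ell_\kappa\rceil$ times.

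Let $a<b$ be multiples of $\ell_0$ with $b-a\le H$. We define the nested sets
$$I_0=\ell_0\mathbb Z\cap[a,b],\qquad I_k=\ell_k\mathbb Z\cap[a+\ell_k,b-\ell_k]\quad(1\le k\le\kappa),$$
and $I_k=\emptyset$ for $k>\kappa$. A *hop* of level $k$ is an interval between consecutive points of $I_k$.

**Lemma 4.1:** The interval $[a,b]$ can be partitioned into hops with the following properties.

(a) There are at most six hops of each level $k<\kappa$, and at most $H/\ell_\kappa$ of level $\kappa$. No endpoint of a hop of level $k$ belongs to $I_{k+2}$.

(b) For $t\in I_0$, let $x_t$ be a point with first coordinate $t$ that is a node of level $k$ whenever $t\in I_k$. After a sweep, $W(x_a)$ is at most $W_{\rm old}(x_b)$ plus the sum of the weights $w_k(x_t,x_{t+\ell_k})$ over the hops.

**Proof:** Let $j$ be the largest index with $I_j\ne\emptyset$. For $k\le j$, let $a_k=\min I_k$ and $b_k=\max I_k$. Use hops of level $j$ on $[a_j,b_j]$, and hops of level $k<j$ on $[a_k,a_{k+1}]$ and $[b_{k+1},b_k]$.

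We have $a_{k+1}<a+4\ell_k$ and $b_{k+1}>b-4\ell_k$. Each of the latter two intervals therefore contains at most three hops and misses $I_{k+2}$. If $j<\kappa$, the emptiness of $I_{j+1}$ implies $b-a<6\ell_j$, so $[a_j,b_j]$ contains at most five hops. This proves (a).

Read from $b$ to $a$, the levels of the hops form a subsequence of the relaxations in a sweep. This proves (b). **Q.E.D.**

Weights will be based on the quadrature rule
$$\nu_j(x,z)=\frac1j\sum_{i=0}^{j-1}r\Big(\Big[x+\frac ij(z-x)\Big]\Big)+\Lambda\Big(\frac{\|z-x\|}{j}+h\Big).$$
It is an upper bound on the mean of $r$ over the segment from $x$ to $z$, and it exceeds that mean by at most $2\Lambda(\|z-x\|/j+h)$.

The *short tower* has $\ell_0=h$, $\ell_\kappa=\rho$ and $\delta_k=2^{\lfloor2k/5\rfloor}h$. Level $k$ contains every edge whose lateral displacement has norm at most $4\ell_k$. The weight of such an edge is $\|z-x\|\,\nu_j(x,z)$, with $j=\lceil\ell_k/\rho^2\rceil$. A *short sweep* is a sweep of this tower with range $4\rho$.

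**Lemma 4.2:** The short tower can be built and swept with work $O(n)$ and depth $O(\log^2n)$. A short sweep covers every regular arc for which $a,b\in h\mathbb Z$ and $b-a\le4\rho$.

**Proof:** Level $k$ has $O(\ell_k^{m-2}\delta_k^{2-2m})=O(n2^{-3k/5})$ edges. Each weight takes work $O(1+2^k\rho)$. Since $2^\kappa=\rho^{-2}$, the total is $O(n+n\rho\cdot\rho^{-4/5})=O(n)$. There are $O(\log n)$ relaxations.

Given an arc, define $x_t$ for $t\in I_k\setminus I_{k+1}$ by rounding $y(t)$ to $\delta_k\mathbb Z^{m-1}$. Let $Y$ be the polygon through those $x_t$ that correspond to endpoints of the hops in Lemma 4.1. The ends of a hop of level $k$ are rounded with spacing $\delta_k$ or $\delta_{k+1}$, and both spacings are at most $\ell_k$. The lateral displacement is thus at most $(\sqrt3+\sqrt2)\ell_k$, so the hop corresponds to an edge.

On this hop, $\phi=Y-y$ satisfies $\|\phi\|\le C(\delta_k+\ell_k^2)$ and $\|\phi'\|\le C(\delta_k/\ell_k+\ell_k)$. Its contribution to the integral in (3.2) is at most
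$$C(\delta_k^2/\ell_k+\ell_k^3)\le C(2^{-k/5}h+\ell_k^3).$$
There are at most six hops per level and $\ell_\kappa^3=h$. Therefore $J(Y)\le J(y)+Ch$. The sum of the weights exceeds $J(Y)$ by at most $C\rho^2(b-a)\le Ch$. Lemma 4.1(b) completes the proof. **Q.E.D.**

## V. AN ALGORITHM WITH LINEAR WORK

For long arcs, we keep only the edges that agree with the predicted slope $D=D^\rho$. We assume (3.3) and let $M=C(1+A)$, with $C$ large enough for the arguments below. The work will depend on $A$, but the error will not. This is what allows the construction to be used recursively.

The *long tower* has $\ell_0=\sqrt h$. Its top step is $\ell_\kappa=1$ if $m=2$, and $\ell_\kappa=\rho$ if $m=3$. Let
$$\tau_k=(h\ell_k)^{1/3},\qquad\theta_k=(\ell_k/\ell_\kappa)^{1/12},$$
and let $\delta_k$ be the largest power of two not exceeding $\max\{h,\theta_k\tau_k^2\}$. Then $\delta_0=h$, $\delta_{k+1}/\delta_k\in\{1,2\}$, and
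$$\tau_k\le\min\{\ell_k,\rho\},\qquad\tfrac12\theta_k\tau_k^2\le\delta_k\le\ell_k^2,\qquad\sum_k\theta_k\le C. \tag{5.1}$$
The edges of level $k$ are the pairs of nodes $x$ and $z=x+(\ell_k,v)$ such that
$$\|v-\ell_kD(x)\|\le M\ell_k(\rho+\ell_k). \tag{5.2}$$

There are too many edges at level 0 to integrate $r$ separately along each one. We therefore introduce *needles*. A needle is a segment from a point $x\in\rho^2\mathbb Z\times h\mathbb Z^{m-1}$ to a grid point $z=x+(\rho^2,v)$ such that
$$\|v-\rho^2D(x)\|\le Mh. \tag{5.3}$$
For every needle we store $\nu_{1/\rho}(x,z)$.

The planes $t\in\rho^2\mathbb Z$ cut an edge of level 0 into $h^{-1/6}$ equal pieces. Round the endpoints of the pieces to $X$. If some piece does not become a needle, the edge gets infinite weight. Otherwise, average the stored values of its needles, add $\Lambda h$, and multiply by the length of the edge to obtain its weight. Rounding moves each point by at most $h$, so the weight is at least the cost of the edge. If the edge has length at most $C\ell_0$, the excess is at most $Ch\ell_0$.

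The higher levels are obtained by doubling:
$$w_{k+1}(x,z)=\min_\xi\{w_k(x,\xi)+w_k(\xi,z)\}. \tag{5.4}$$
Here $\xi$ ranges over the nodes of level $k$ in the middle plane that satisfy $\|\xi-(x+z)/2\|\le M\ell_k^2$. By induction, $w_k\ge d$. A *long sweep* is a sweep of this tower with range 1.

**Lemma 5.1:** The long tower can be built and swept with work $O(n)$ and depth $O(\log^2n+\ell_\kappa^{-1}\log n)$.

**Proof:** There are $O(n\rho)$ needles, and each takes work $O(1/\rho)$. The number of edges of level $k$ is
$$n_k=O\Big(\ell_k^{-1}\big(\ell_k(\rho+\ell_k)/\delta_k^2\big)^{m-1}\Big). \tag{5.5}$$
The weights of level 0 therefore take work $O(n_0h^{-1/6})=O(nh^{(3-m)/6})=O(n)$.

A weight of level $k\ge1$ is a minimum of $O((\ell_k^2/\delta_k)^{m-1})$ terms. By (5.1), the work at this level, and also $n_k$, is
$$O\Big(\ell_k^{-1}\Big(\frac{\ell_k(\rho+\ell_k)}{\theta_k^3h^2}\Big)^{m-1}\Big). \tag{5.6}$$
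For $m=2$ this is $O(n(\rho\ell_k^{-1/4}+\ell_k^{3/4}))$, where $\rho\ell_0^{-1/4}\le1$. For $m=3$ it is $O(n(\ell_k/\rho)^{1/2})$. In both cases the sum over $k$ is $O(n)$.

A sweep relaxes each level $O(1)$ times, except for the top level when $m=3$. That level has $O(\rho^{-23/3})$ edges and is relaxed $1/\rho$ times, and $\rho^{-26/3}\le\rho^{-9}=n$. Each relaxation, and the construction of each level, has depth $O(\log n)$. **Q.E.D.**

The spacing at the top of the tower is much larger than $h$. The next proof shows that an optimal trajectory can nevertheless be bent through the nodes of all levels at once, at a total extra cost of $O(h)$.

**Lemma 5.2:** A long sweep covers every regular arc with $a,b\in\sqrt h\,\mathbb Z$ that is separated by arc length at least $\rho$ from both ends of its optimal trajectory. The constant in the error does not depend on $A$.

**Proof:** Fix a smooth function $\chi:\Re\to[0,1]$ supported in $(-1,1)$, with $\chi(0)=1$. We define corrections $\psi_k$ in the order $k=\kappa,\ldots,0$. If $\delta_k=h$, let $\psi_k=0$. Otherwise $\delta_k\le\theta_k\tau_k^2$, and we let
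$$\psi_k(t)=\sum_{s\in I_k}c_{k,s}\,\chi\Big(\frac{t-s}{\tau_k}\Big).$$
Here $c_{k,s}$ is the vector that moves $y(s)+\sum_{j>k}\psi_j(s)$ to a nearest point of $\delta_k\mathbb Z^{m-1}$, so $\|c_{k,s}\|\le\delta_k$.

Since $\tau_k\le\ell_k$, the term centered at $s$ vanishes at $a$, at $b$, and at the other points of $I_k$. The lattices are nested, so $c_{k,s}=0$ for $s\in I_{k+1}$. Thus no correction disturbs a point placed at a higher level. Put $\psi=\sum_k\psi_k$ and $\tilde y=y+\psi$. Then $\tilde y(s)\in\delta_k\mathbb Z^{m-1}$ whenever $s\in I_k$ and $\delta_k>h$.

At most two terms of $\psi_k$ overlap at any point, and $|I_k|\le1/\ell_k$. Hence the $i$th derivative of $\psi_k$ is bounded by $C\theta_k\tau_k^{2-i}$ for $i=0,1,2$, and
$$\int\|\psi_k\|\le C\theta_k\tau_k^3/\ell_k=C\theta_kh.$$
Summing over $k$ and using (5.1), we obtain
$$\|\psi\|\le C\rho^2,\qquad\|\psi'\|\le C\rho,\qquad\|\psi''\|\le C,\qquad\int\|\psi\|\le Ch.$$
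Integration by parts also gives $\int\|\psi'\|^2=-\int\langle\psi,\psi''\rangle\le Ch$.

For $t\in I_0$, let $x_t=[(t,\tilde y(t))]$. This is a node of level $k$ whenever $t\in I_k$, and $x_a,x_b$ are the rounded endpoints of the arc. Let $Y$ be the polygon through all the $x_t$. Since $\|\tilde y''\|\le C$ and $\ell_0^2=h$, we have $\|Y-\tilde y\|\le Ch$ and $\|Y'-\tilde y'\|\le C\sqrt h$. Using (3.2), we conclude that
$$J(Y)\le J(y)+Ch,\qquad\|Y-y\|\le C\rho^2,\qquad\|Y'-y'\|\le C\rho. \tag{5.7}$$

We now check that the tower contains this polygon. If a grid point $x$ is within $h$ of $(t,Y(t))$, then (5.7) and Lemma 3.2 give $\|D(x)-y'(t)\|\le C(1+A)\rho$. Also, the mean slope of $Y$ on a subinterval $[t,t+\ell]$ of $[a,b]$ differs from $y'(t)$ by at most $C(\rho+\ell)$.

Taking $\ell=\rho^2$ shows that the rounded pieces of $Y$ satisfy (5.3). Taking $\ell=\ell_k$ shows that $(x_t,x_{t+\ell_k})$ satisfies (5.2) for every hop of level $k$. Finally, for a hop $[t-\ell_k,t+\ell_k]$ of level $k+1$, we have $t\in I_k$ and
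$$\big\|x_t-\tfrac12(x_{t-\ell_k}+x_{t+\ell_k})\big\|\le C(\ell_k^2+h)\le M\ell_k^2.$$
Hence $x_t$ is allowed in (5.4).

By induction on $k$, the weight associated with any hop is at most the sum of the level 0 weights of $Y$ over that hop. The sum of all these level 0 weights is at most $J(Y)+Ch$. The result follows from (5.7) and Lemma 4.1(b). **Q.E.D.**

We can now describe the algorithm. If $h=1$, there is one grid point per period, and $W=f$ is exact. Otherwise we proceed as follows.

1. Round the terminal points to the grid of spacing $64h$, keeping the smallest value of $f$ at each. Solve this problem recursively. Let $U(x)$ be the computed value at the coarse grid point nearest to $x$.
2. Build the short and long towers in all $2m$ frames. Let $W=f$ on $B$, and $W=\infty$ elsewhere.
3. Perform $\lceil20\Lambda R\sqrt m\rceil$ *cycles*. A cycle begins and ends with a *local step*, which replaces $W(x)$ by the minimum of $W(z)+R\|z-x\|$ over $z\in X$ with $\|z-x\|_\infty\le3h$. In between, for each frame in turn, it performs a short sweep, a long sweep, and another short sweep.

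**Lemma 5.3:** There is a constant $E$, depending only on $m$, $R$ and $\Lambda$, such that the algorithm, run with $A=64(E+2R)$, returns an array with $u\le W\le u+Eh$.

**Proof:** Suppose first that (3.3) holds with the value of $A$ used by the algorithm. Every operation preserves $W\ge u$. Cut an optimal trajectory from $x\in X$ into at most $\lceil20\Lambda R\sqrt m\rceil$ arcs of length at most $1/(20\Lambda)$. Since $1/\sqrt3-1/20>1/2$, Lemma 3.1(a) shows that each arc is regular in some frame.

We claim that a cycle covers such an arc. A local step covers any arc of length at most $2h$. The two local steps therefore reduce the claim to the case $a,b\in h\mathbb Z$. If $b-a\le4\rho$, Lemma 4.2 applies. Otherwise, choose multiples $a',b'$ of $\sqrt h$ such that $a'-a$ and $b-b'$ lie in $[\rho,2\rho]$. By Lemmas 4.2 and 5.2, the three sweeps in this frame cover the parts over $[b',b]$, $[a',b']$ and $[a,a']$, in that order. This proves the claim.

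Successive cycles cover the arcs, starting from the terminal end. Hence $W(x)\le u(x)+Eh$, where $E$ does not depend on $A$.

It remains to verify (3.3) with $A=64(E+2R)$. By induction on the grid, the coarse solution has error at most $64Eh$. Moving the terminal points adds at most $64Rh$, and so does moving $x$ to the coarse grid. **Q.E.D.**

The recursion has $O(\log n)$ stages, and the number of grid points decreases geometrically from one stage to the next. Summing the bounds of Lemmas 4.2 and 5.1, and using Lemmas 5.3 and 2.1, we arrive at our main result.

**Theorem 5.1:** Under Assumption 2.1, an array satisfying (2.1) can be computed deterministically with $O(n)$ work. With $p$ processors, the running time is
$$O\big(n/p+\log^3n\big)\quad\text{if }m=2,\qquad\qquad O\big(n/p+n^{1/9}\log n\big)\quad\text{if }m=3.$$

## VI. POLYLOGARITHMIC TIME IN THREE DIMENSIONS

For $m=3$ we stopped doubling at length $\rho$, beyond which the direct evaluation of (5.4) is too expensive. We now continue up to length 1. The point is that, after subtracting differences of $U$, the relevant weights can be represented by small integers.

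Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$, and fix $\beta>\max\{\omega,9/4\}$. We write $\tilde O$ to suppress powers of $\log n$.

We use the following standard fact (see [AGM]). Consider two $N\times N$ matrices whose entries are $\infty$ or integers of magnitude at most $Q$, where $N,Q\le n^{O(1)}$. Their min-plus product can be computed with work $\tilde O(QN^\beta)$ and depth $O(\log n)$. To do so, encode an integer $i$ by the monomial $\zeta^{i+Q}$ and $\infty$ by 0. Multiply the resulting polynomial matrices, using the fast Fourier transform and a recursive bilinear algorithm. Then read off the lowest nonzero term of each entry.

We modify the long tower by taking $\ell_\kappa=1$ and $\theta_k=\theta=1/(\kappa+1)$ for all $k$. The properties (5.1) still hold. The levels with $\ell_k\le\rho$ are built as before, with work $\tilde O(n)$ by (5.6). By (5.5), each higher level has $\tilde O(h^{-8/3})$ edges. A sweep thus takes work $\tilde O(n)$ and depth $O(\log^2n)$.

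Let $k<\kappa$ and $\ell=\ell_k\ge\rho$. Define the *reduced weights*
$$\bar w_k(x,z)=w_k(x,z)+U(z)-U(x).$$
Since $w_k\ge d$, they are at least $-2Ah$. We replace (5.4) by the following steps.

1. Round each reduced weight of level $k$ up to a multiple of $\theta h\ell$. Replace it by $\infty$ if the result exceeds $Mh$.
2. In each plane $t\in\ell(2\mathbb Z+1)$, divide the nodes of level $k$ into square patches of side $\ell^2$. For a patch with corner $c\in X$, the *rows* are the nodes of level $k+1$ in the plane $t-\ell$ within $M\ell^2$ of $c-\ell(1,D^\ell(c))$. The *columns* are those in the plane $t+\ell$ within $M\ell^2$ of $c+\ell(1,D^\ell(c))$.
3. For each patch, use one min-plus product to find, for every row $x$ and column $z$, the least sum of the rounded weights of $(x,\xi)$ and $(\xi,z)$ over $\xi$ in the patch.
4. For each edge $(x,z)$ of level $k+1$, let $\bar w_{k+1}(x,z)$ be the smallest result obtained for it, or $\infty$ if there is none. Only the $O(1)$ patches with $\|c-(x+z)/2\|\le M\ell^2$ need to be examined.

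All rounding is upward, so the resulting weights satisfy $w_{k+1}\ge d$.

**Lemma 6.1:** Lemma 5.2 holds for the modified tower.

**Proof:** The construction of $Y$ and the verification of (5.2) and (5.3) are unchanged, as is the argument for the levels with $\ell_k\le\rho$.

Let $[t-\ell,t+\ell]$ be a hop of level $k+1$, with $\ell=\ell_k\ge\rho$. Let $c$ be the corner of the patch containing $x_t$. Then $c$ is within $C\ell^2$ of $(t,y(t))$, and $t$ is at distance at least $\ell$ from $a$ and $b$. Lemma 3.2 gives $\|D^\ell(c)-y'(t)\|\le C(1+A)\ell$. By (5.7), it follows that $x_{t-\ell}$ is a row of this patch and $x_{t+\ell}$ is a column.

We must also show that step 1 does not discard the edges that we need. For $t\le t'$ in $I_0$, let $S(t,t')$ be the sum of the reduced level 0 weights of $Y$ between $t$ and $t'$. The terms in $U$ telescope, so $S(t,t')\ge-2Ah$. The level 0 weights of $Y$ sum to at most $J(y)+Ch$, and $J(y)$ is the decrease of $u$ along the arc. Thus $S(a,b)\le C(1+A)h$, and
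$$S(t,t')=S(a,b)-S(a,t)-S(t',b)\le C(1+A)h.$$

We claim that every hop of level $k$ satisfies
$$\bar w_k(x_t,x_{t+\ell_k})\le S(t,t+\ell_k)+k\theta h\ell_k.$$
This is already known when $\ell_k\le\rho$. If it holds at a level with $\ell_k\ge\rho$, the rounded weight is at most $C(1+A)h+h\le Mh$, so it is retained. Adding the rounded weights of the two halves of a hop then gives the claim at level $k+1$.

Since $k\theta\le1$, the additional error over a partition of $[a,b]$ is at most $h$. **Q.E.D.**

At step $\ell$ there are $O(\ell^{-5})$ patches. Each requires a product with
$$N=O\big((\ell^2/\delta_k)^2\big)=\tilde O\big((\ell^2/h)^{4/3}\big),\qquad Q=\tilde O(1/\ell).$$
The work is therefore
$$\tilde O\big(\ell^{-6}(\ell^2/h)^{4\beta/3}\big)=\tilde O\big(h^{-3}(\ell^2/h)^{4\beta/3-3}\big)=\tilde O\big(n^{4\beta/9}\big),$$
where the last step uses $\ell\le1$ and $\beta>9/4$. Each level has depth $O(\log n)$, and Lemma 5.3 applies as before. We have proved the following.

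**Theorem 6.1:** Let $m=3$, let Assumption 2.1 hold, and fix $\epsilon>0$. An array satisfying (2.1) can be computed deterministically with work $O(n^{\max\{1,4\omega/9\}+\epsilon})$ and depth $O(\log^3n)$.

The bound $\omega<2.372$ of [VXXZ] gives work $O(n^{1.055})$. The bound $\omega\le9/4$, announced in the preprint [O], gives work $O(n^{1+\epsilon})$.

## VII. A LOWER BOUND FOR THE EIGHT-POINT DISCRETIZATION

We finally show that the exact solution of the planar equations parallelized in [T] admits no comparable speedup. The argument is in the spirit of lower bounds for nonlinear recurrences [K] and of work on the nesting depth of radicals [BFHT].

Let $h=1/(N+1)$, let $S=\{h,\ldots,Nh\}^2$, and let $B$ be the surrounding ring of grid points. With unit running cost, Eqs. (5.1)–(5.2) of [T] state that $V=f$ on $B$ and
$$V(x)=\min_{\|w\|_\infty=h}\{\|w\|+V(x+w)\},\qquad x\in S. \tag{7.1}$$
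Here $V$ is interpolated linearly between adjacent grid points on the square $\|w\|_\infty=h$. The solution is unique and is the optimal expected cost of a Markov decision problem [T]. In particular, it depends continuously on $f$.

Consider an algorithm that solves (7.1) exactly. In one step, each processor may apply an arithmetic operation, a square root, a comparison, or rounding to an integer. The operands are inputs, earlier results, or constants from a fixed countable field $F\subset\Re$.

Let $e=(\cos\frac\pi8,\sin\frac\pi8)$. The function $1+\langle e,x\rangle$ solves (7.1). Its unique minimizer $w$ lies strictly between $(-h,0)$ and $(-h,-h)$. For all $f$ close enough to its boundary values, the minimizers remain inside that segment. Write $v_k=V(kh,h)$ and $b_k=f((k-1)h,0)$. Carrying out the minimization gives
$$(v_k-v_{k-1})^2=h^2-(v_{k-1}-b_k)^2,\qquad k=1,\ldots,N. \tag{7.2}$$

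Choose such an $f$ whose values are algebraically independent over $F$. We map these values into the field of complex Puiseux series in a variable $\zeta$. The input $v_0$ is sent to $\zeta$, each $b_k$ is sent to $-h+c_k\zeta^2$, and the other inputs are sent to further complex numbers $c_j$. All the $c$'s are chosen algebraically independent over $F$. The images are then algebraically independent as well. The Puiseux field is algebraically closed, so this map extends to an embedding $\iota$, fixing $F$, of the algebraic closure of the field generated by $F$ and the inputs.

By (7.2),
$$(\iota v_k-\iota v_{k-1})^2=-\eta_k(2h+\eta_k),\qquad\text{where }\eta_k=\iota v_{k-1}-c_k\zeta^2.$$
It follows by induction that the lowest exponent in $\iota v_k$ is $2^{-k}$.

On the other hand, every number available after $j$ steps is mapped to a Laurent series in $\zeta^{2^{-j}}$. This holds for inputs, constants and integers. It is preserved by arithmetic, and a square root at most doubles the denominator of the exponents. Hence $v_N$ is not available before step $N$.

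**Theorem 7.1:** Any algorithm that solves (7.1) exactly, using arithmetic, comparisons, rounding and square roots, needs at least $N=\sqrt{|S|}$ parallel steps for some positive boundary data. This holds for any number of processors.

## VIII. DISCUSSION

Theorem 7.1 shows that the planar parallel time in [T] is optimal, up to a logarithmic factor, for the exact solution of the equations considered there. Theorem 5.1 shows that the underlying trajectory problem can be solved to the optimal order of accuracy in polylogarithmic time, with the same order of work. Neither theorem settles how fast those equations can be solved approximately to high precision.

Our algorithms need Lipschitz costs and a fixed regular region, whereas the algorithms of [T] solve their discrete equations without any smoothness of the data. Our constants depend on the Lipschitz bound and on the geometry, and they are large. We have carried out no numerical experiments. We leave open whether linear work and polylogarithmic depth can be combined in three dimensions, as well as the extensions to $m\ge4$ and to direction-dependent costs.

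## APPENDIX

We prove Lemma 2.1. Let the original cost $r$ be bounded by $R_0$ and have Lipschitz constant $\Lambda_0$.

*Regions of positive reach.* Choose $\alpha\in(0,1/8]$ smaller than the reach of $\Omega$. Let $e(x)=\operatorname{dist}(x,\Omega)$, and let $\pi$ be the nearest point projection on $\Omega$. By [F, Theorem 4.8(8)], $\pi$ has Lipschitz constant at most $\alpha/(\alpha-s)$ on the set $\{e\le s\}$, for $s<\alpha$. Choose $\mu$ so that
$$\mu\alpha\ge2R_0,\qquad\mu\ge\Lambda_0+2R_0/\alpha,\qquad\mu\alpha^2/8>R_0L.$$
Let $\tilde r=\min\{r+\mu e,\mu\alpha\}$ on the unit cube. This function is constant near the boundary of the cube, so it has a periodic Lipschitz extension. It equals $r+\mu e$ wherever $e\le\alpha/2$.

Consider a curve from $x\in\Omega$ to a point $z\in\Omega$, or to an integer translate of $z$. If it reaches the set $\{e=\alpha/2\}$, its $\tilde r$-cost is at least $\mu\alpha^2/8$. It is then worse than some curve from $x$ to $z$ inside $\Omega$. Otherwise it ends at $z$ itself and can be projected on $\Omega$. Projection multiplies the speed by at most $1+2e/\alpha$, and at every point $\xi$ of the curve,
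$$r(\pi\xi)\big(1+2e(\xi)/\alpha\big)\le r(\xi)+(\Lambda_0+2R_0/\alpha)e(\xi)\le\tilde r(\xi).$$
Thus projection does not increase the cost.

The least $\tilde r$-cost from $x$ to the translates of $z$ is therefore the least $r$-cost from $x$ to $z$ within $\Omega$. Rounding the two endpoints changes it by $O(h)$. Hence the periodic problem with data $\tilde r$, $B$ and $f$ has $|u([x])-V^*(x)|=O(h)$ for all $x\in\Omega$.

*Polygonal regions.* Cover $\Omega$ by the interiors of finitely many closed squares $Q$, each of one of two types. In the first type, $\Omega\cap Q$ is convex. In the second, $\Omega\cap Q=(H_1\cup H_2)\cap Q$, where $H_1,H_2$ are the two non-parallel closed half-planes at a reflex vertex. Let $\Omega_1,\Omega_2,\ldots$ be the resulting convex pieces $\Omega\cap Q$ and $H_i\cap Q$.

We claim that every least-cost curve in $\Omega$ splits into $O(1)$ arcs, each contained in one piece. Such a curve is simple and has length at most $R_0L$. It therefore splits into $O(1)$ arcs, each lying in one square and meeting reflex vertices only at its ends.

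Near an interior point of such an arc, the curve has least cost within a closed convex subset of $\Omega$. It then also has least cost in the plane for $r\circ\pi$, where $\pi$ is the projection on that subset. Lemma 3.1(a), whose proof does not use periodicity, shows that the tangent is $\Lambda_0$-Lipschitz along the arc.

In a square of the second type, every unit vector has an inner product bounded away from zero with one of the two normals. After $O(1)$ further cuts, one of the two affine functions defining $H_1,H_2$ is thus strictly monotone along each arc. Cutting once more where it vanishes leaves one part in that half-plane and the rest in the other. This proves the claim.

Start with $W=f$ on $B$ and $W=\infty$ elsewhere, and perform a sufficiently large constant number of rounds. In each round, take the pieces in turn. For the piece $\Omega_i$, apply the preceding reduction with terminal set $\{z\in\Omega_i\mid W([z])<\infty\}$ and terminal cost $W([z])$, skipping the piece if this set is empty. Replace $W([x])$, for $x\in\Omega_i$, by the smaller of its old and new values. Distances to a fixed polygon are computed in constant time.

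Each solution has error $O(h)$. Following the arcs of a least-cost curve backwards from any terminal point gives $W([x])\le V^*(x)+O(h)$. Conversely, two points of $\Omega$ with the same rounding are joined in $\Omega$ by a curve of length $O(h)$. The inequality $W([x])\ge V^*(x)-O(h)$ therefore holds initially for all $x\in\Omega$, and each of the $O(1)$ solutions weakens it by only $O(h)$. **Q.E.D.**
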